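# Staleness Compensation Attains the Exact Optimal Rate of Distributed Strongly Convex Optimization on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Delay-tolerant training methods keep computing while messages are in flight and correct for the age of what they receive. We determine how fast any method can converge when latency is the bottleneck. The setting is smooth, strongly convex local losses with condition number $\kappa$, in high dimension, on a network with arbitrary and possibly asymmetric latencies. The optimal error decays with exponent exactly $\lambda_*$, where
$$\Gamma(\lambda_*)=\frac{\kappa+1}{\kappa-1}.$$
The function $\Gamma$ depends only on the network: it is the least gain of a linear filter that averages stale values. Local gradient descent with such a filter attains every exponent below $\lambda_*$, using compressed messages. No randomized algorithm attains a larger exponent, even with messages of unlimited size. We compute $\Gamma$ in closed form for parameter servers and rings. For a server and large $\kappa$, the training time is governed by the root mean square of the round-trip times rather than their maximum.

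## 1 Introduction

The paper *Delay-Tolerant Local SGD for Efficient Distributed Training* proposes OLCO₃, which combines local steps, pipelining and compression. Its central device is *staleness compensation*: a worker uses its own recent updates in place of averages that have not yet arrived. Its analysis shows that one particular rule retains the rate of SGD when a common delay is small enough.

This leaves the underlying question open. Geo-distributed workers have different latencies, and there are many ways to compensate for them. **On a given network, what is the best compensation rule, and can any other algorithm beat it?**

Existing theory does not answer this even for strongly convex losses (Table 1). It describes a network by its diameter $\bar\tau$ or by the eigengap $\gamma$ of a gossip matrix. On a given network, both resulting bounds can exceed the optimum by a power of the number of workers (Section 5).

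Table 1: Communication time per unit of $\ln(1/\epsilon)$.

| Work | Networks | Time | Matching lower bound |
|---|---|---|---|
| Arjevani & Shamir (2015) | equal latencies | $\Theta(\sqrt\kappa\,\bar\tau)$ | span-type methods |
| Scaman et al. (2017), centralized | undirected | $O(\sqrt\kappa\,\bar\tau)$ | if only the average loss is well conditioned |
| Scaman et al. (2017), gossip | undirected, unit links | $O(\sqrt{\kappa/\gamma})$ | span methods, worst graph for each $\gamma$ |
| This paper | all | exactly $1/\lambda_*$ | randomized algorithms, every network |

The contributions are as follows.

- We determine the optimal convergence exponent on every network, with no constant or logarithmic gap (Theorems 1 and 2).
- We give closed forms for the two topologies used by OLCO₃, the server and the ring (Theorem 3).
- For symmetric latencies, we bound the exponent from both sides by variances of Lipschitz maps on the network (Theorem 4).

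Unlike the OLCO₃ analysis, ours concerns strongly convex losses and exact gradients. We count communication time only.

## 2 Backgrounds & Related Works

**Pipelining and Compression.** CoCoD-SGD (Shen et al., 2019), OLCO₃ and LOSCAR-SGD (Maziane et al., 2026) analyze specific overlap rules. Our compression step is error feedback (Karimireddy et al., 2019) applied to increments, as in EF21 (Richtárik et al., 2021).

**Network-Dependent Complexity.** Even et al. (2021) give upper bounds for gossip with heterogeneous delays. For nonconvex stochastic problems, Tyurin & Richtárik (2024) and Tyurin (2026) give near-optimal time complexities under transfer-time and bandwidth constraints.

**Tools from Control and Operator Theory.** Feedback analysis and synthesis of optimization methods were developed by Lessard et al. (2016), Scherer & Ebenbauer (2021) and Zhang et al. (2024). Rotkowitz et al. (2010) showed that delays obeying the triangle inequality lead to convex synthesis problems. Our duality argument is in the tradition of Sarason (1967) and Arveson (1975). Our use of diagonal weights parallels the necessity of the scaled small-gain condition (Megretski & Treil, 1993; Shamma, 1994). The random embedding in the lower bound follows Woodworth & Srebro (2016) and Carmon et al. (2020).

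**Challenges.** Necessity results for the small-gain condition defeat a given linear system with a time-varying perturbation. We must defeat every nonlinear algorithm with fixed convex losses. The usual hard instance, a chain of coordinates shared by two groups of workers, sees only one separation in the network. We instead build the instance from the dual of the filter design problem.

## 3 The Proposed Framework: Filtered Local GD

There are $K\ge2$ workers minimizing $f=\frac1K\sum_k f_k$ on $\mathbb R^d$. Each $f_k$ is $L$-smooth and $\mu$-strongly convex, and $x_*$ is the minimizer of $f$. Put
$$\kappa=\frac L\mu>1,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad \eta=\frac2{L+\mu},\qquad V_k(x)=x-\eta\nabla f_k(x).$$
Each $V_k$ is $q$-Lipschitz, and $\frac1K\sum_kV_k(x_*)=x_*$.

Time runs in ticks $t=0,1,\dots$. A message from $j$ reaches $k$ after $\tau_{jk}$ ticks. The $\tau_{jk}$ are integer shortest-path latencies, so they obey the triangle inequality. We take $\tau_{kk}=0$ and $\tau_{jk}\ge1$ for $j\ne k$, and write $\bar\tau=\max\tau_{jk}$.

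### 3.1 General Networks

**Motivation.** Gradient descent averages the vectors $V_k(x)$. With latency, worker $k$ can use only sufficiently old vectors of the others. We allow any linear combination that gives the true average whenever the inputs are constant.

A *filter* is a real $K\times K$ matrix polynomial $A(z)=\sum_{s\ge0}A_sz^s$ with
$$A_s[k,j]=0\ \text{ for } s<\tau_{jk},\qquad A(1)=J:=\tfrac1K\mathbf 1\mathbf 1^\top .$$
It acts on sequences by $(A*u)_t^k=\sum_{s,j}A_s[k,j]u^j_{t-s}$. Its diagonal entries perform the staleness compensation.

**Algorithm 1** Filtered Local GD on worker $k$. Variables at negative times are $0$.

> **Input:** filter $A$, number of local steps $p$, compressor $\mathcal C$. For $t=0,1,\dots$:
> 1. Set $y=\sum_{(s,j)\ne(0,k)}A_s[k,j]\,\hat v^j_{t-s}$.
> 2. Starting at $x^k_{t-1}$, repeat $x\leftarrow y+A_0[k,k]\,V_k(x)$ for $p$ steps. Call the result $x_t^k$.
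> 3. Set $v_t^k=V_k(x_t^k)$ and $\hat v_t^k=\hat v_{t-1}^k+\mathcal C(v_t^k-\hat v_{t-1}^k)$.
> 4. Broadcast the compressed increment and continue without waiting.

**Compensation.** For $\lambda>0$ and weights $w\in(0,\infty)^K$, let $D=\operatorname{diag}(\sqrt{w_k})$. The *gain* of $A$ is
$$g=\max_{|z|=e^\lambda}\|DA(z)D^{-1}\|,$$
where $\|\cdot\|$ is the spectral norm. Let $\Gamma_w(\lambda)$ be the infimum of the gain over all filters, and let
$$\Gamma(\lambda)=\inf_w\Gamma_w(\lambda).$$
For fixed weights and degree, minimizing the gain is a convex problem.

**Lemma 1.** *The function $\Gamma$ is continuous and strictly increasing on $(0,\infty)$, with limits $1$ and $\infty$. The function $w\mapsto\Gamma_w(\lambda)$ is quasi-convex. If $\tau$ is symmetric, then $w=\mathbf 1$ is optimal.*

Hence $\Gamma(\lambda_*)=1/q$ has a unique solution $\lambda_*>0$.

### 3.2 An Explicit Method for a Parameter Server

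Suppose $\tau_{jk}=\tau_j^\uparrow+\tau_k^\downarrow$ for $j\ne k$, with integers $\tau_j^\uparrow\ge1$ and $\tau_k^\downarrow\ge0$. Let $r_k=\tau_k^\uparrow+\tau_k^\downarrow$ be the round-trip time of worker $k$. Choose $\lambda>0$ with $\frac1K\sum_k\cosh(\lambda r_k)=1/q$, and put $\nu_k=e^{-\lambda r_k}$ and $s_k=\sinh(\lambda r_k)$.

**Algorithm 2** Both steps run at every tick. Replies are $0$ until the first one arrives.

> **Server:** from the arriving replies $b^k$, form $y=\sum_kb^k/\sum_ks_k$. Send $a^k=\nu_k(2s_ky-b^k)$ to worker $k$.
>
> **Worker $k$:** on receiving $a^k$, solve $qx-\nu_kV_k(x)=a^k$. Reply with $b^k=V_k(x)-q\nu_kx$.

The local equation is the fixed-point equation of a $\nu_k$-contraction. The method is a pipelined relative of FedSplit (Pathak & Wainwright, 2020) and of wave-variable schemes (Anderson & Spong, 1989; Hatanaka et al., 2018).

## 4 Theoretical Results

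Lemma 1 is proved in Appendix A. Theorems 1–4 are proved in Appendices B–E.

**Assumption 1.** *(Losses) Each $f_k$ is $L$-smooth and $\mu$-strongly convex, and $\|\nabla f_k(0)\|\le1$.*

**Assumption 2.** *(Compressor) $\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$.*

**Assumption 3.** *(Competing algorithms) At each tick, worker $k$ reads its incoming messages and makes at most $N$ adaptive oracle calls. It then sends arbitrary messages and outputs a point $x_t^k$. A call returns the value and gradient of $f_k$ at any point, or any proximal point of $f_k$. Shared randomness is allowed.*

Assumption 3 also covers relays and servers, because the receivers can reproduce their computations.

### 4.1 The Optimal Rate

**Theorem 1.** *Let $0<\lambda<\lambda_*$, and choose a filter and weights whose gain at $\lambda$ satisfies $qg<1$. Under Assumptions 1 and 2, suppose that*
$$\max\{\sqrt{1-\delta},\,(qg)^p\}\le(1-qg)e^{-\lambda}/32 .$$
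*Then, in every dimension and for all $t\ge0$, Algorithm 1 satisfies*
$$\left(\frac{\sum_kw_k\|x_t^k-x_*\|^2}{\sum_kw_k}\right)^{1/2}\le\frac{4g}{\mu(1-qg)\sqrt{e^{2\lambda}-1}}\;e^{-\lambda t}.$$

The required $p$ and $\delta$ do not depend on $d$ or $t$. Uniform quantization therefore suffices, with a bounded number of bits per coordinate and one scale factor per message.

**Theorem 2.** *Let $\lambda>\lambda_*$. There is $c=c(\tau,L,\mu,\lambda)>0$ with the following property. For all $T$ and $N$, all sufficiently large $d$, and every algorithm obeying Assumption 3, there are losses obeying Assumption 1 for which*
$$\Pr\Big[\min_k\|x_T^k-x_*\|\ge ce^{-\lambda T}\Big]\ge\frac12 .$$

The optimal time to reach accuracy $\epsilon$ is thus $(1+o(1))\ln(1/\epsilon)/\lambda_*$ on every network. Algorithm 1 has no separate momentum step, since the filter supplies the acceleration.

### 4.2 Evaluating the Rate

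**Theorem 3.** *(a) For a parameter server, $\Gamma(\lambda)=\sqrt{C^2-S^2}$, where*
$$C=\frac1K\sum_k\cosh(\lambda r_k),\qquad S=\frac1K\Big(2\max_k\sinh(\lambda r_k)-\sum_k\sinh(\lambda r_k)\Big)_+ .$$
*Algorithm 2 has error $O(e^{-\lambda t})$ for the $\lambda$ that solves $C=1/q$. It is therefore optimal whenever $S=0$ at that $\lambda$.*

*(b) For a one-way ring whose hop latencies sum to $R$,*
$$\Gamma(\lambda)=\frac{\sinh(\lambda R)}{K\sinh(\lambda R/K)} .$$

The term $S$ vanishes unless one worker outweighs all the others together. As $\kappa\to\infty$, a server with $S=0$ and a ring have, respectively,
$$\frac1{\lambda_*}\sim\frac{\sqrt\kappa}2\Big(\frac1K\sum_kr_k^2\Big)^{1/2},\qquad \frac1{\lambda_*}\sim R\sqrt{\frac{\kappa(1-K^{-2})}{12}} .$$

For symmetric latencies, define
$$\sigma_n^2=\max\Big\{\frac1K\sum_k\|y_k-\bar y\|^2:\ y_k\in\mathbb R^n,\ \|y_j-y_k\|\le\tau_{jk}\Big\}.$$
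Here $\sigma_1^2$ is the spread constant of Alon et al. (1998), and $\sigma_K^2$ is the maximum variance unfolding value of Sun et al. (2006).

**Theorem 4.** *For every symmetric network,*
$$\frac{\kappa-1}{\sqrt\kappa}\,\sigma_1\le\frac1{\lambda_*}\le\sqrt\kappa\,\sigma_K+3\bar\tau,\qquad \sigma_K=O(\sqrt{\log K})\,\sigma_1 .$$

## 5 Examples

These examples are computed from the theorems. We report no experiments.

**Common Staleness.** A method that delays all remote information by the same $\bar\tau$, as OLCO₃ does, is an algorithm for a server network with all $r_k=\bar\tau$. Its exponent is at most $\bar\tau^{-1}\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.

Take 98 workers with $r_k=1$ and two with $r_k=10$, so that $\bar\tau=10$ when the downlinks are instantaneous. For $\kappa=10^4$, common staleness needs about 500 ticks per factor of $e$, while Algorithm 2 needs about 86. With two stragglers of round-trip time about $\sqrt K$ and large $\kappa$, the ratio is $\Theta(\sqrt K)$.

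**Diameter and Eigengap.** Attach a path of $\lfloor K^{1/3}\rfloor$ workers to the hub of a star, with $K$ workers in total and unit links. The mean squared distance to the hub is at most 2, so $1/\lambda_*=O(\sqrt\kappa+K^{1/3})$.

The diameter bound of Table 1 is of order $\sqrt\kappa K^{1/3}$. The gossip bound is at least of order $\sqrt{\kappa K}$: testing any weighted Laplacian on the difference of its two most lightly attached leaves gives $\gamma=O(1/K)$.

**Paths and Triangles.** On a path with unit links, $\sigma_1^2=\sigma_K^2=(K^2-1)/12$, so Theorem 4 is exact as $\kappa\to\infty$. On a unit triangle, $\sigma_1^2=2/9$ and $\sigma_K^2=1/3$, whereas $1/(\kappa\lambda_*^2)\to1/4$. Neither variance gives the exact constant in general.

## 6 Conclusion

For smooth, strongly convex losses, linear staleness compensation attains the optimal convergence exponent on every network. The network enters through the single function $\Gamma$. The corresponding exact questions for stochastic gradients, costly local steps and congested links remain open here.

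## References

- *Delay-Tolerant Local SGD for Efficient Distributed Training.* The OLCO₃ paper.
- Alon, Boppana, Spencer (1998). An asymptotic isoperimetric inequality.
- Anderson, Spong (1989). Bilateral control of teleoperators with time delay.
- Arjevani, Shamir (2015). Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.
- Arveson (1975). Interpolation problems in nest algebras.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I.
- Even, Hendrikx, Massoulié (2021). Asynchronous speedup in decentralized optimization.
- Hatanaka, Chopra, Ishizaki, Li (2018). Passivity-based distributed optimization with communication delays using PI consensus algorithm.
- Karimireddy, Rebjock, Stich, Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes.
- Lessard, Recht, Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints.
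- Maziane, Mahran, Maranjyan, Richtárik (2026). LOSCAR-SGD. arXiv:2605.20866.
- Megretski, Treil (1993). Power distribution inequalities in optimization and robustness of uncertain systems.
- Pathak, Wainwright (2020). FedSplit.
- Richtárik, Sokolov, Fatkhullin (2021). EF21.
- Rotkowitz, Cogill, Lall (2010). Convexity of optimal control over networks with delays and arbitrary topology.
- Sarason (1967). Generalized interpolation in $H^\infty$.
- Scaman, Bach, Bubeck, Lee, Massoulié (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks.
- Scherer, Ebenbauer (2021). Convex synthesis of accelerated gradient algorithms.
- Shamma (1994). Robust stability with time-varying structured uncertainty.
- Shen et al. (2019). Faster distributed deep net training: computation and communication decoupled stochastic gradient descent.
- Sun, Boyd, Xiao, Diaconis (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem.
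- Tyurin (2026). Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.
- Tyurin, Richtárik (2024). On the optimal time complexities in decentralized stochastic asynchronous optimization.
- Woodworth, Srebro (2016). Tight complexity bounds for optimizing composite objectives.
- Zhang, Wu, Li, Chen, Georgiou (2024). Frequency-domain analysis of distributed optimization.

## A Basic Lemmas

Fix $\lambda$ and $w$. For a sequence $u=(u_t^k)_{t\in\mathbb Z}$ that is bounded on $t\le T$, put
$$\|u\|_T^2=\sum_{t\le T}\sum_kw_ke^{2\lambda t}\|u_t^k\|^2<\infty .$$

**Lemma 2.** *A filter of gain $g$ satisfies $\|A*u\|_T\le g\|u\|_T$ and $|A_0[k,k]|\le g$.*

*Proof.* By causality we may set $u_t=0$ for $t>T$. On the square-summable sequence $e^{\lambda t}Du_t$, the filter acts by the Fourier multiplier $DA(e^{\lambda+i\omega})D^{-1}$. Parseval's identity gives the first claim. The maximum principle at $z=0$ gives the second. ∎

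Call real symmetric $n\times n$ matrices $T_1,\dots,T_K$ *clocks* if the $a$-eigenspace of $T_j$ is orthogonal to the $b$-eigenspace of $T_k$ whenever $b>a+\tau_{jk}$. For diagonal matrices, this says $T_k-T_j\preceq\tau_{jk}I$.

**Lemma 3.** *For any clocks,*
$$\Gamma_w(\lambda)^2\ge\frac1{K^2}\sum_{j,k}\frac{w_k}{w_j}m_{jk},\qquad m_{jk}=\frac1n\operatorname{tr}\big(e^{2\lambda T_k}e^{-2\lambda T_j}\big).$$
*In particular, if $m_{jk}=m_{kj}$ for all $j,k$, then $\Gamma(\lambda)^2\ge K^{-2}\sum_{j,k}m_{jk}$.*

*Proof.* Let $A$ have gain $g$. Let $F(\zeta)$ be the block matrix whose $(k,j)$ block is
$$\sqrt{w_k/w_j}\;A(e^{\lambda-\zeta})[k,j]\;e^{\zeta T_k}e^{-\zeta T_j}.$$
Its entries are finite combinations of $e^{-\zeta(s-b+a)}$ with $s\ge\tau_{jk}\ge b-a$. So $F$ is bounded and analytic on $\operatorname{Re}\zeta\ge0$. On the imaginary axis it is unitarily equivalent to $DA(e^{\lambda-\zeta})D^{-1}\otimes I$. The Phragmén–Lindelöf principle gives $\|F(\lambda)\|\le g$.

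Since $A(1)=J$, the matrix $F(\lambda)$ has rank at most $n$. Hence $g^2\ge\|F(\lambda)\|_F^2/n$, which is the first claim. The second follows from $m_{jk}>0$ and $w_k/w_j+w_j/w_k\ge2$. ∎

A *profile* consists of a real Hilbert space, vectors $v_1,\dots,v_K$ with mean $\bar v$, and finite-dimensional subspaces $N_k(t)$ for $t\ge0$, with the following two properties. Here $Q_k(t)$ is the orthogonal projection onto $N_k(t)^\perp$.

- **(P1)** $N_j(s)\subseteq N_k(t)$ whenever $s+\tau_{jk}\le t$.
- **(P2)** There are $\alpha_k,\beta_k\ge0$ such that, for all $t\ge0$,
$$\|Q_k(t)\bar v\|^2=\alpha_ke^{-2\lambda t},\qquad \|Q_k(t)v_k\|^2=\beta_ke^{-2\lambda t}.$$

In the lower bound, $N_k(t)$ will contain the directions that worker $k$ can know at time $t$.

**Lemma 4.** *(Duality) There is a profile with*
$$\sum_kw_k\alpha_k\ge\Gamma_w(\lambda)^2,\qquad\sum_kw_k\beta_k\le1. \tag{1}$$
*There are also positive semidefinite $K\times K$ matrices $G[u]$, indexed by integer vectors $u$ with entries at most $\bar\tau$, such that*
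$$G[u]\preceq e^{2\lambda c}G[u']\quad\text{whenever } c\in\mathbb Z_{\ge0}\text{ and }u\le u'+c\mathbf 1. \tag{2}$$
*The matrices $G_k=G[(\tau_{jk})_j]$ have $(k,k)$ entry $\beta_k$ and satisfy $\mathbf 1^\top G_k\mathbf 1=K^2\alpha_k$.*

*Proof.* Consider the continuous complex matrix functions on $|z|=e^\lambda$, with the supremum of the spectral norm. Let $\mathcal I$ be the complex span of $(z^{s+1}-z^s)E_{kj}$ over $s\ge\tau_{jk}$, where $E_{kj}$ is a matrix unit. Let $B_0=z^{\bar\tau}DJD^{-1}$.

The functions $DAD^{-1}$, for filters $A$, are exactly the elements of $B_0+\mathcal I$ with real coefficients. Replacing $B(z)$ by $\frac12(B(z)+\overline{B(\bar z)})$ does not increase its norm. So $\operatorname{dist}(B_0,\mathcal I)=\Gamma_w$.

By the Hahn–Banach theorem, some functional $\ell$ of norm one vanishes on $\mathcal I$ and has $\ell(B_0)=\Gamma_w$. By the Riesz theorem, $\ell(B)=\int\operatorname{tr}(BY)\,d\pi$ for a probability measure $\pi$ and matrices $Y(z)$ of nuclear norm one. Factor $Y(z)$ into two matrices of Frobenius norm one, using its polar decomposition. Regard $H=L^2(\pi;\mathbb C^K)$ as a real Hilbert space. We obtain $\xi_j,\zeta_k\in H$ with
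$$\operatorname{Re}\ell(B)=\sum_{j,k}\langle B[k,j]\,\xi_j,\zeta_k\rangle,\qquad\sum_j\|\xi_j\|^2=\sum_k\|\zeta_k\|^2=1 .$$

Let $U$ be multiplication by $1/z$. It is $e^{-\lambda}$ times an orthogonal map. Define
$$e_j(t)=w_j^{-1/2}U^t\xi_j,\qquad v_j=e_j(-\bar\tau),$$
$$N[u]=\overline{\operatorname{span}}\{e_j(s)-e_j(s-1):\ 1\le j\le K,\ s\le-u_j\}.$$
Let $Q[u]$ project onto $N[u]^\perp$, and let $G[u]$ be the Gram matrix of $Q[u]v_1,\dots,Q[u]v_K$.

Take $t\ge0$ and $u\le\bar\tau\mathbf 1$. Then $N[u-t\mathbf 1]=U^tN[u]$, and this space contains $U^tv_j-v_j$ by telescoping. Hence
$$Q[u-t\mathbf 1]v_j=U^tQ[u]v_j,\qquad G[u-t\mathbf 1]=e^{-2\lambda t}G[u].$$
Also, $G[u]$ is nondecreasing in $u$. Together these facts give (2).

Set $N_k(t)=N[(\tau_{jk}-t)_j]$. The triangle inequality gives (P1), and the last display gives (P2). Write $Q_k=Q_k(0)$.

Since $e_k(0)-v_k\in N_k(0)$, we have $w_k\beta_k=w_k\|Q_ke_k(0)\|^2\le\|\xi_k\|^2$. Since $\ell$ vanishes on $\mathcal I$, we have $\zeta_k\perp N_k(0)$. Therefore
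$$\Gamma_w=\operatorname{Re}\ell(B_0)=\sum_k\sqrt{w_k}\,\langle Q_k\bar v,\zeta_k\rangle\le\Big(\sum_kw_k\alpha_k\Big)^{1/2}.$$
This proves (1).

Finally, each $N_k(t)$ is spanned by $N[\bar\tau\mathbf 1]$ and finitely many further vectors. Projecting everything onto $N[\bar\tau\mathbf 1]^\perp$ makes these spaces finite-dimensional and leaves every $G[u]$ unchanged. ∎

Call positive semidefinite matrices $M_1,\dots,M_K$ *$g$-balanced* if, for all vectors $y_1,\dots,y_K$ with mean $\bar y$,
$$\sum_k\bar y^\top M_k\bar y\le g^2\sum_ky_k^\top M_ky_k .$$
Such families form a closed convex cone, which is preserved by $M_k\mapsto X^\top M_kX$.

**Lemma 5.** *If the family $(w_kG_k)$ from Lemma 4 is $g$-balanced, then $\Gamma_w\le g$. A positive definite family is $g$-balanced if and only if*
$$\frac1K\sum_kM_k\preceq g^2\Big(\frac1K\sum_kM_k^{-1}\Big)^{-1}. \tag{3}$$

*Proof.* For the first claim, take the $y_k$ to be the standard basis and use (1). For the second, the minimum of $\frac1K\sum_ky_k^\top M_ky_k$ for a given mean $\bar y$ is $\bar y^\top(\frac1K\sum_kM_k^{-1})^{-1}\bar y$. ∎

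Adding $\varepsilon I$ to every $G[u]$ preserves (2). When deriving balance from (2), we may therefore assume positive definiteness and let $\varepsilon\to0$.

*Proof of Lemma 1.* **Limits.** The filter $z^{\bar\tau}J$ gives $\Gamma(\lambda)\le e^{\lambda\bar\tau}$.

Let $B=DAD^{-1}$ have gain $g$ at $\lambda$. Use diagonal clocks indexed by $\phi\in\{0,1\}^K$, where $T_k$ has entry $\phi_k$. Then $m_{kk}=1$, and $m_{jk}=\cosh^2\lambda$ for $j\ne k$. We have $\|B(1)\|^2=K^{-2}\sum_{j,k}w_k/w_j\ge1$, and the off-diagonal terms make up at least half of this sum. Lemma 3 gives
$$1\le\|B(1)\|\le\theta g,\qquad\theta=\sqrt{2/(1+\cosh^2\lambda)}<1 .$$
Both limits follow.

**Monotonicity.** For unit vectors $a,b$, the function $g-\operatorname{Re}a^*B(z)b$ is nonnegative and harmonic on $|z|<e^\lambda$. At $z=1$ it is at least $(1-\theta)g$. For $\lambda'<\lambda$, Harnack's inequality bounds it below by $c(1-\theta)g$ on $|z|\le e^{\lambda'}$, where $c=c(\lambda,\lambda')>0$. Thus
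$$\Gamma(\lambda')\le(1-c(1-\theta))\Gamma(\lambda)<\Gamma(\lambda).$$

**Continuity.** The polynomial $A(e^{-\varepsilon}z)+z^{\bar\tau}(A(1)-A(e^{-\varepsilon}))$ is a filter. By Cauchy's estimate, its gain at $\lambda+\varepsilon$ is at most $g\big(1+\varepsilon e^{(\lambda+\varepsilon)\bar\tau}/(e^\lambda-1)\big)$. With monotonicity, this gives continuity.

**Weights.** Take any profile. Put $u_t^k=v_k-Q_k(t)v_k$ for $t\ge0$, and $u_t^k=0$ otherwise. By (P1), $(A*u)_t^k\in N_k(t)$. Applying Lemma 2 to $u-v$ gives
$$(T+1)\sum_kw_k\alpha_k\le g^2\Big((T+1)\sum_kw_k\beta_k+O(1)\Big).$$
So every profile satisfies $\sum_kw_k\alpha_k\le\Gamma_w^2\sum_kw_k\beta_k$ for every $w$.

Apply this, for both $w$ and $w'$, to the profile that Lemma 4 gives for $w+w'$. We get $\Gamma_{w+w'}\le\max\{\Gamma_w,\Gamma_{w'}\}$. Since $\Gamma_w$ is invariant under scaling of $w$, it is quasi-convex.

If $\tau$ is symmetric, transposing filters shows $\Gamma_w=\Gamma_{1/w}$. The entrywise iteration $w\leftarrow\frac12(w+1/w)$ then never increases $\Gamma_w$, and it converges to $\mathbf 1$. Finally, $\Gamma_{\mathbf 1}\le\|D\|\|D^{-1}\|\Gamma_w$, so $\mathbf 1$ is optimal. ∎

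## B Proof of Theorem 1

Let $v_*^k=V_k(x_*)$. Since $\|x_*\|\le1/\mu$, we have $\|v_*^k\|\le\eta+q/\mu=1/\mu$. Fix $T\ge0$ and put
$$X=\|x-x_*\|_T,\qquad Y=\|v-v_*\|_T,\qquad\varepsilon=(1-qg)/32 .$$
Separating the negative times gives
$$Y\le qX+C_0,\qquad C_0=\frac1\mu\Big(\frac{\sum_kw_k}{e^{2\lambda}-1}\Big)^{1/2}.$$
A delay of one tick multiplies $\|\cdot\|_T$ by at most $e^\lambda$.

**Compression error.** The error $e=v-\hat v$ satisfies
$$\|e_t^k\|\le\varepsilon e^{-\lambda}\|v_t^k-v_{t-1}^k+e_{t-1}^k\|.$$
Thus $\|e\|_T\le2\varepsilon Y+\varepsilon\|e\|_T$, and so $\|e\|_T\le4\varepsilon Y$.

**Local error.** By Lemma 2, the map in step 2 is a $qg$-contraction. Let $x^\circ$ be its fixed point. Then $\|x_t^k-x^\circ\|\le\varepsilon e^{-\lambda}\|x_{t-1}^k-x^\circ\|$, which implies
$$\|x_t^k-x^\circ\|\le2\varepsilon e^{-\lambda}\|x_t^k-x_{t-1}^k\| .$$
The residual $\rho_t^k=x_t^k-y-A_0[k,k]v_t^k$ has norm at most $2\|x_t^k-x^\circ\|$. Hence $\|\rho\|_T\le8\varepsilon X$.

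**Combining the bounds.** Since $A(1)=J$, at all times
$$x_t^k-x_*=\big(A*(\hat v-v_*)\big)_t^k+A_0[k,k]e_t^k+\rho_t^k .$$
Lemma 2 now gives
$$X\le gY+2g\|e\|_T+\|\rho\|_T\le g(1+8\varepsilon)(qX+C_0)+8\varepsilon X\le\frac{1+qg}2X+2gC_0 .$$
So $X\le4gC_0/(1-qg)$. Keeping only the term $t=T$ in $X$ proves the theorem. ∎

## C Proof of Theorem 2

By Lemma 1, we can choose $q'<q$ with $q'\Gamma(\lambda)>1$.

**Lemma 6.** *Some profile has $\beta_k<q'^2\alpha_k$ for every $k$.*

*Proof.* Profiles are closed under scaling and direct sums, so the vectors $(q'^2\alpha_k-\beta_k)_k$ form a convex cone. Suppose this cone misses the open positive orthant. By separation, there is a nonzero $w\ge0$ such that every profile satisfies
$$\sum_kw_k(q'^2\alpha_k-\beta_k)\le0 .$$
If all $w_k>0$, this contradicts (1).

If some $w_j=0$, take an orthonormal sequence $u_1,u_2,\dots$. Let $N_k(t)=\operatorname{span}(u_1,\dots,u_t)$ for all $k$. Let $v_j=\sum_se^{-\lambda s}u_s$, and $v_k=0$ for $k\ne j$. This profile has all $\alpha_k>0$ and $\sum_kw_k\beta_k=0$, which is again a contradiction. ∎

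**Lemma 7.** *Let $h$ be smooth, with $h(0)=0$, $\nabla h(0)=0$ and $\|\nabla^2h\|\le b$. Let $\chi:\mathbb R\to[0,1]$ be smooth and constant near each of $\pm\infty$, with $|\chi'|,|\chi''|\le\varepsilon$. Then the Hessian of $\chi(\ln\|x\|)h(x)$ has norm at most $(1+3\varepsilon)b$.*

*Proof.* The first factor has gradient of norm at most $\varepsilon/\|x\|$ and Hessian of norm at most $2\varepsilon/\|x\|^2$. Also $|h|\le b\|x\|^2/2$ and $\|\nabla h\|\le b\|x\|$. Apply the product rule. ∎

*Proof of Theorem 2.* Take the profile of Lemma 6, scaled so that $\|v_k\|\le\eta$ for all $k$. Put $c=\frac12\min_k\sqrt{\alpha_k}>0$, which does not depend on $T$ or $N$. Restrict to the finite-dimensional span of the $v_k$ and the $N_k(T)$, and identify it with $\mathbb R^n$.

**Slices.** For $1\le s\le T$, let $P_{k,s}=Q_k(s-1)-Q_k(s)$. Let $P_{k,T+1}=Q_k(T)$. For each $k$, these are mutually orthogonal projections with sum $Q_k(0)$. By (P2),
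$$P_{k,s}\bar v\ne0,\qquad\|P_{k,s}v_k\|\le q'\|P_{k,s}\bar v\| .$$
So there is a symmetric operator $R_{k,s}$ on the range of $P_{k,s}$, of norm at most $q'$, that maps $P_{k,s}\bar v$ to $P_{k,s}v_k$. A multiple of a reflection or of the identity will do.

**Losses.** Choose $\varepsilon>0$ with $(1+3\varepsilon)^2q'\le q$. Take two cutoffs as in Lemma 7:

- $\chi_1(\ln r)$ is $0$ for $r\le r_0$ and $1$ for $r\ge\frac12\min_{k,s}\|P_{k,s}\bar v\|$;
- $\chi_2(\ln r)$ is $1$ for $r\le2\|\bar v\|$ and $0$ for $r\ge r_1$.

Such cutoffs exist for sufficiently small $r_0>0$ and sufficiently large $r_1$, neither depending on $d$.

Let $O:\mathbb R^n\to\mathbb R^d$ be a uniformly random linear isometry. For $0\le t\le T+1$, define
$$\varphi_{k,s}(y)=\tfrac12\chi_1(\ln\|P_{k,s}y\|)\,\langle P_{k,s}y,R_{k,s}P_{k,s}y\rangle,$$
$$h_k^t(x)=\langle O(v_k-Q_k(0)v_k),x\rangle+\chi_2(\ln\|x\|)\sum_{s=1}^t\varphi_{k,s}(O^\top x),$$
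$$f_k^t(x)=\eta^{-1}\big(\tfrac12\|x\|^2-h_k^t(x)\big).$$
The hard losses are $f_k=f_k^{T+1}$.

The slices are orthogonal, so two applications of Lemma 7 give $\|\nabla^2h_k^t\|\le q$. The Hessian of $f_k^t$ therefore lies between $(1-q)/\eta=\mu$ and $(1+q)/\eta=L$. Also $\|\nabla f_k(0)\|\le1$, so Assumption 1 holds.

Near $O\bar v$ all cutoffs equal one, and so $\nabla h_k^{T+1}(O\bar v)=Ov_k$. Averaging over $k$ shows that $x_*=O\bar v$.

**An ideal run.** Run the algorithm, but answer the calls of worker $k$ at time $t$ using $f_k^t$. This function depends on $O$ only through its restriction to $N_k(t)$. By (P1) and induction on time, everything that worker $k$ sees or produces through time $t$ is determined by that restriction and the random coins.

Condition on this information. For each unit vector $u\perp N_k(t)$, the vector $Ou$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Hence any determined vector $x$ satisfies
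$$\mathbb E\langle Ou,x\rangle^2\le\|x\|^2/(d-n). \tag{4}$$

**Comparison with the true run.** Let $x$ be a query point, or a returned proximal point, of worker $k$ at time $t$ in the ideal run. If $\|x\|>r_1$ or $\|Q_k(t)O^\top x\|<r_0$, then $f_k=f_k^t$ near $x$. The true oracle then gives the same answer. For a proximal call, this holds because the optimality condition is local and its solution is unique.

By (4), Markov's inequality and a union bound, the two runs agree through time $T$ except with probability at most
$$\frac{KN(T+1)\,n\,r_1^2}{r_0^2\,(d-n)} .$$

**The output.** In the ideal run, $x_T^k-x_*=a-OQ_k(T)\bar v$, where $a$ is determined by the information of worker $k$. By (4) and Markov's inequality, except with probability $4/(3(d-n))$, the distance from $OQ_k(T)\bar v$ to the span of $a$ is at least
$$\tfrac12\|Q_k(T)\bar v\|\ge ce^{-\lambda T}.$$

For large $d$, all the failure probabilities sum to less than $\frac12$. By averaging, some fixed $O$ satisfies the theorem. ∎

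## D Proof of Theorem 3

**Server, upper bound.** Write $c_k=\cosh(\lambda r_k)$ and $s_k=\sinh(\lambda r_k)$. Apply Lemma 4 with $w_k=e^{\lambda(\tau_k^\uparrow-\tau_k^\downarrow)}$, and let $G_0=G[(\tau_j^\uparrow)_j]$. For all $j,k$ we have $\tau_{jk}\le\tau_j^\uparrow+\tau_k^\downarrow$ and $\tau_j^\uparrow\le\tau_{jk}+\tau_k^\uparrow$. So (2) gives
$$e^{-\lambda r_k}G_0\preceq w_kG_k\preceq e^{\lambda r_k}G_0 .$$
After a congruence, $G_0=I$ and $w_kG_k=c_kI+s_kZ_k$, with $Z_k$ symmetric and $\|Z_k\|\le1$.

Each such $Z_k$ is a convex combination of symmetric orthogonal matrices. Since balance is a convex condition, we may assume $Z_k^2=I$. Then $(c_kI+s_kZ_k)^{-1}=c_kI-s_kZ_k$.

With $Z=\frac1K\sum_ks_kZ_k$, condition (3) becomes $C^2I-Z^2\preceq g^2I$. The triangle inequality gives $\|Zy\|\ge S\|y\|$. Lemma 5 yields $\Gamma^2\le C^2-S^2$.

**Server, lower bound.** Take
$$T_k=\frac{\tau_k^\downarrow-\tau_k^\uparrow}2I+\frac{r_k}2\begin{pmatrix}\cos\theta_k&\sin\theta_k\\ \sin\theta_k&-\cos\theta_k\end{pmatrix}.$$
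The eigenvalues of $T_k$ are $\tau_k^\downarrow$ and $-\tau_k^\uparrow$, so these are clocks. In Lemma 3, their scalar parts only rescale the weights. What remains is the symmetric array
$$m_{jk}=c_jc_k-s_js_k\cos(\theta_j-\theta_k).$$
Therefore $\Gamma^2\ge C^2-\big|\frac1K\sum_ks_ke^{i\theta_k}\big|^2$.

The modulus can be made equal to $S$. If no $s_k$ exceeds the sum of the rest, arrange the vectors as a closed polygon. Otherwise, point the longest vector against all the others.

**Algorithm 2.** Since $C=1/q$, we have $\frac1K\sum_ks_k=1/q-\frac1K\sum_k\nu_k$. Substitution then shows that the following is a fixed point:
$$x=x_*,\qquad y=qx_*,\qquad a^k=qx_*-\nu_kV_k(x_*),\qquad b^k=V_k(x_*)-q\nu_kx_* .$$
Let tildes denote deviations from it, and write $\tilde v=V_k(x)-V_k(x_*)$. A worker step satisfies
$$\|\tilde a\|^2-\|\tilde b\|^2=(1-\nu_k^2)\big(q^2\|\tilde x\|^2-\|\tilde v\|^2\big)\ge0 .$$
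So, in server time, $\|\tilde b_t^k\|\le\|\tilde a_{t-r_k}^k\|$. A server step satisfies
$$\sum_k\frac{\|\tilde a_t^k\|^2}{\nu_k^2s_k}-\sum_k\frac{\|\tilde b_t^k\|^2}{s_k}=4\sum_k\big(s_k\|\tilde y_t\|^2-\langle\tilde y_t,\tilde b_t^k\rangle\big)=0 .$$
Consequently, once $t\ge\max_kr_k$, the quantity
$$\sum_k\frac1{\nu_k^2s_k}\sum_{i=t-r_k+1}^te^{2\lambda i}\|\tilde a_i^k\|^2$$
is nonincreasing. Hence $\|\tilde a_t^k\|=O(e^{-\lambda t})$. The local equation gives $\|\tilde x\|\le\|\tilde a\|/(q(1-\nu_k))$, which completes (a).

**Ring, upper bound.** Number the workers cyclically, and let $[i]\in\{0,\dots,K-1\}$ be the residue of $i$ modulo $K$. There are reals $\phi_k$ with
$$\tau_{jk}=\tfrac RK[k-j]+\phi_k-\phi_j .$$
Apply Lemma 4 with $w_k=e^{-2\lambda\phi_k}$. Put $M_k=w_kG_k$ and $\omega=e^{2\lambda R/K}$. By (2), $X_i:=\omega M_{i-1}-M_i\succeq0$. Telescoping gives
$$(\omega^K-1)M_k=\sum_i\omega^{[k-i]}X_i .$$
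By (3) and congruence, each family $(\omega^{[k-i]}X_i)_k$ is $g$-balanced, where
$$g^2=\Big(\frac1K\sum_{l=0}^{K-1}\omega^l\Big)\Big(\frac1K\sum_{l=0}^{K-1}\omega^{-l}\Big)=\frac{\sinh^2(\lambda R)}{K^2\sinh^2(\lambda R/K)} .$$
Their sum is also $g$-balanced, and Lemma 5 gives $\Gamma\le g$.

**Ring, lower bound.** Let $T_k$ be diagonal with $i$th entry $\phi_k+\frac RK[k-i]$. These are clocks because $[k-i]\le[k-j]+[j-i]$. After the $\phi_k$ are absorbed into the weights, $m_{jk}$ depends only on $[k-j]$, and $K^{-2}\sum_{j,k}m_{jk}=g^2$. For each $l$, the AM–GM inequality gives $\sum_jw_{j+l}/w_j\ge K$. Lemma 3 yields $\Gamma\ge g$. ∎

## E Proof of Theorem 4

We first show that
$$4\lambda^2\sigma_1^2\le\Gamma(\lambda)^2-1\le4\lambda^2e^{6\lambda\bar\tau}\sigma_K^2. \tag{5}$$

**Left inequality.** Let the reals $y_k$ attain $\sigma_1$, and use the clocks $T_k=\operatorname{diag}(y_k,-y_k)$. Then
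$$m_{jk}=\cosh(2\lambda(y_j-y_k))\ge1+2\lambda^2(y_j-y_k)^2 .$$
The mean of $(y_j-y_k)^2$ is $2\sigma_1^2$, so Lemma 3 gives the claim.

**Right inequality.** Apply Lemma 4 with $w=\mathbf 1$. By (2), $G_k\preceq e^{2\lambda\tau_{jk}}G_j$. After a congruence, $\frac1K\sum_kG_k=I$. It follows that
$$e^{-2\lambda\bar\tau}I\preceq G_k\preceq e^{2\lambda\bar\tau}I,\qquad G_k-G_j\preceq(1-e^{-2\lambda\tau_{jk}})G_k .$$
By symmetry of $\tau$, we get $\|G_k-G_j\|\le2\lambda e^{2\lambda\bar\tau}\tau_{jk}$.

For a unit vector $y$, the vectors $G_ky\in\mathbb R^K$ have mean $y$. By the definition of $\sigma_K$,
$$\frac1K\sum_k\|(G_k-I)y\|^2\le4\lambda^2e^{4\lambda\bar\tau}\sigma_K^2 .$$
Therefore
$$\frac1K\sum_kG_k^{-1}=I+\frac1K\sum_k(G_k-I)G_k^{-1}(G_k-I)\preceq\big(1+4\lambda^2e^{6\lambda\bar\tau}\sigma_K^2\big)I .$$
Lemma 5 completes the proof of (5).

**The rate.** At $\lambda_*$, the middle term of (5) equals $4\kappa/(\kappa-1)^2$. The left inequality gives the stated lower bound on $1/\lambda_*$. The right inequality gives
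$$\sqrt\kappa\,\sigma_K\ge\frac{e^{-3\lambda_*\bar\tau}}{\lambda_*}\ge\frac1{\lambda_*}-3\bar\tau .$$

**The two variances.** This step is the standard Gaussian projection argument. Let the vectors $y_k$ attain $\sigma_K$, and let $\xi$ be a standard Gaussian vector. The variance over $k$ of $\langle\xi,y_k\rangle$ has expectation $\sigma_K^2$. It is also at most
$$\sigma_1^2\max_{j\ne k}\frac{\langle\xi,y_j-y_k\rangle^2}{\tau_{jk}^2}.$$
The maximum is over fewer than $K^2$ squared centered Gaussians, each of variance at most one. Its expectation is therefore $O(\log K)$. ∎
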